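\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{The Impact of Arbitrarily Weak Dynamic Adversaries in Graphical Coordination Games on Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a weak adversary cause only a small loss when the agents of a network follow log-linear learning? What does it gain from a policy that varies with time? We study these questions in graphical coordination games with payoff gain $\alpha$, where adversarial nodes of weight $h\le 1$ are attached to at most a fraction $\gamma$ of the agents. On a $2d$-regular graph, a static adversary lowers efficiency by at most $\gamma h/d$ in the low-noise limit. We show that no bound of this kind holds for dynamic adversaries. For every $d\ge2$, every $h,\gamma,\varepsilon>0$ and every $\alpha<h/(2d)$, a periodic policy that never observes the agents holds the efficiency of the $d$-dimensional torus to at most $\frac{d+1}{2d}+\varepsilon$, once the torus is large and the noise is low. The required noise level does not depend on the size of the torus. On the square torus, a bounded number of adversarial nodes suffices in the low-noise limit. The constant is exact: as $h$ and $\alpha$ tend to zero, no policy, even a history-dependent one, does more damage at low noise on any $2d$-regular graph. It equals $1$ for the ring and $3/4$ for the square lattice, and it tends to $1/2$ as $d$ grows. Finally, noise is a defense. At any fixed rationality $\beta$, a sufficiently weak adversary cannot push the efficiency of a large torus below $1-\frac{1}{d\beta}-\varepsilon$.
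\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Agents who best respond to their neighbors can become stuck in an equilibrium in which much of the network is miscoordinated. Log-linear learning avoids this by adding a little noise to each decision. In a graphical coordination game, it selects an optimal action profile as the noise vanishes \cite{Blume}. A system operator who relies on this guarantee needs to know how much of it survives when the agents' payoffs are manipulated.

Paarporn, Canty, Brown, Alizadeh and Marden \cite{Source} measured the welfare lost to an adversary that poses as an extra neighbor of some of the agents. They compared static and stationary policies on ring graphs, and they asked what non-stationary policies can do. Here we allow all policies and all regular graphs of even degree, and we concentrate on adversaries that are weak, either in the payoffs they offer or in the number of agents they reach. It turns out that the ring is exceptional. On large lattices of dimension two or more, with low noise and two conventions of nearly equal value, an arbitrarily weak adversary can remove the whole advantage of log-linear learning over the worst strict equilibrium.

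\subsection{Model: Graphical Coordination Games}

There are $n$ agents, placed on the vertices of a $2d$-regular graph $G$. Agent $i$ has neighbors $\mathcal N_i$ and chooses a convention $a_i\in\{x,y\}$. Its utility, and the welfare of the system, are
\[
U_i(a)=\sum_{j\in\mathcal N_i}V(a_i,a_j),\qquad W(a)=\sum_i U_i(a).
\]
Here $V(x,x)=1+\alpha$, $V(y,y)=1$ and $V(x,y)=V(y,x)=0$, and $\alpha\in[0,1)$ is the \emph{payoff gain}. The all-$x$ profile $\vec x$ is optimal, and the \emph{efficiency} of a profile is $\eta(a)=W(a)/W(\vec x)$.

\begin{definition}[Log-Linear Learning]
Fix a rationality parameter $\beta>0$ and an initial profile $a(0)$. In each step, one agent $i$ is drawn uniformly at random. It chooses $c\in\{x,y\}$ with probability proportional to $e^{\beta U_i(c,a_{-i})}$, and nobody else changes action. A \emph{round} consists of $n$ consecutive steps.
\end{definition}

The number
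\[
\eta_d:=\frac{d+1}{2d}
\]
appears throughout. When $\alpha=0$, a profile is a strict Nash equilibrium exactly when each agent agrees with at least $d+1$ of its $2d$ neighbors. Hence every strict equilibrium has efficiency at least $\eta_d$. The stripe patterns used below attain this value.

\subsection{Models of Adversarial Interventions}

Before each agent is drawn, the adversary chooses disjoint sets $S_x,S_y$ with $|S_x|+|S_y|\le\gamma n$, where $\gamma\in(0,1]$ is its \emph{budget}. It attaches an adversarial node playing $c$, or \emph{$c$-node}, to each agent of $S_c$. Such an agent is \emph{influenced}, and it updates using the utility
\[
U_i(a)+h\,V(a_i,c).
\]
The parameter $h\in(0,1]$ is the weight of an adversarial link relative to a true one. The model of \cite{Source} is the case $h=1$.

A \emph{policy} $\pi$ is any rule for choosing $(S_x,S_y)$. It may be randomized, and it may depend on the graph, the parameters and the entire history. We single out three classes of deterministic policies.
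\begin{itemize}
\item A \textbf{static} policy never changes $(S_x,S_y)$.
\item A \textbf{stationary} policy chooses $(S_x,S_y)$ as a function of the current profile. These are the dynamic informed policies of \cite{Source}.
\item A \textbf{periodic} policy chooses $(S_x,S_y)$ as a periodic function of time alone. It never observes the agents.
\end{itemize}
The long-run efficiency under $\pi$ is
\[
\eta_\beta(G,\pi):=\liminf_{t\to\infty}\frac1t\sum_{s<t}\E\,\eta(a(s)).
\]
All our bounds on it hold for every initial profile. For a fixed stationary policy, the stationary distribution converges as $\beta\to\infty$ \cite{Young}, and the profiles in the support of the limit are the \emph{stochastically stable states}. Performance is measured in \cite{Source} by the least efficient of these states.

\subsection{Summary of Contributions}

Our first result is an attack on lattices (Theorem \ref{thm:attack}). Let $d\ge2$ and $\alpha<h/(2d)$. However small $h$ and $\gamma$ are, a periodic policy holds the efficiency of a large $d$-dimensional torus to at most $\eta_d+\varepsilon$ for all large $\beta$. A stationary policy does the same for every stochastically stable state. On the square and triangular tori, the latter policy needs only a bounded number of nodes (Theorem \ref{thm:bounded}).

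Our second result is a matching guarantee (Theorem \ref{thm:floor}). For large $\beta$, the efficiency is at least $\eta_d-\varepsilon$ on every $2d$-regular graph and under every policy, provided that $h$ and $\alpha$ are small, or that $\alpha=0$ and $\gamma$ is small. In these limits the worst case is therefore exactly $\eta_d$, and lattices are the most susceptible graphs of their degree.

Lastly, we identify what the attack depends on. A weak static adversary does almost no damage at low noise (Proposition \ref{prop:static}). If $\beta$ is large but fixed and the adversary is weak enough in terms of $\beta$, then no policy does much damage on a large torus (Theorem \ref{thm:noise}).

\subsection{Related Work}

The closest work is \cite{Source}. It builds on Brown, Borowski and Marden \cite{Brown}, who study when an adversary can stabilize the all-$y$ profile and who list regular graphs and welfare minimization as open directions. Worst-case losses over all graphs were found in \cite{Risk} for static attacks. Candogan, Ozdaglar and Parrilo \cite{Candogan} show that the stochastically stable states of a game near a potential game nearly maximize the potential. Their error bound grows with the number of action profiles. Theorem \ref{thm:attack} shows that no bound on the loss per agent can vanish with the perturbation uniformly in $n$, even for coordination on the square lattice. More recently, Shah and Marden \cite{Shah} showed that completely uncoupled welfare-maximizing rules are fragile to one deviant player, and Hill, Collins and Brown \cite{Hill} showed that noise protects set cover games against compromised communication.

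Log-linear learning in our game is Glauber dynamics for the Ising model, and we borrow several ideas from that subject. Large droplets in a weak field are stable and grow one row at a time \cite{Neves}. Stripes are frozen at zero temperature \cite{Spirin}, and stripes of width two are long-lived at low temperature \cite{Goldfeld}. Control of the model by forced spin flips, with consensus as the goal, is studied in \cite{Jongh}. Our use of a fixed source from which a weak force repeatedly draws new interface was suggested by the Frank--Read source of dislocations \cite{Frank}. The growth rule in Section \ref{sec:attack} is a form of threshold growth \cite{Gravner}. The proof of Theorem \ref{thm:noise} adapts the entropy method of \cite{Holley,GPV}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of Susceptible Regular Graphs}

For $d\ge2$ and side length $N>2d$, we consider two $2d$-regular graphs. The \emph{cubic torus} is $(\Z/N\Z)^d$ with nearest-neighbor edges. The \emph{planar torus} is $(\Z/N\Z)^2$ with $u$ joined to $u\pm\bar v_1,\dots,u\pm\bar v_d$, where
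\[
\bar v_i=(1,i-1)\quad(i<d),\qquad \bar v_d=(0,1).
\]
For $d=2$ both are the square torus. For $d=3$ the planar torus is the triangular one.

\begin{theorem}\label{thm:attack}
Let $d\ge2$ and $h\in(0,1]$, and suppose that either
\[
\text{(i) } \alpha<\frac{h}{2d}\text{ and }\gamma>0,\qquad\text{or}\qquad
\text{(ii) } \alpha<\frac hd\text{ and }\gamma>\frac12 .
\]
For every $\varepsilon>0$ there are $N_0$ and $\beta_0$ such that the following hold on every cubic or planar torus $G$ with $N\ge N_0$.
\begin{itemize}
\item[(a)] For each $\beta\ge\beta_0$, some periodic policy $\pi$ has $\eta_\beta(G,\pi)\le\eta_d+\varepsilon$. Its period, counted in rounds, does not depend on $N$.
\item[(b)] Under some stationary policy, which does not depend on $\beta$, every stochastically stable state has efficiency at most $\eta_d+\varepsilon$.
\end{itemize}
\end{theorem}

Three features of this result deserve comment. First, the loss does not shrink with $h$ or $\gamma$. A weaker adversary only needs a larger network and more rational agents. Second, the loss comes from miscoordination, since converting everyone to $y$ would cost only $\alpha/(1+\alpha)$. The attack covers almost all of the torus with alternating stripes of width two. Third, $\beta_0$ does not depend on $N$, so part (a) is not an effect of sending $\beta$ to infinity on a fixed graph.

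If we do send $\beta$ to infinity first, the number of adversarial nodes need not grow with a planar torus at all.

\begin{theorem}\label{thm:bounded}
Let $d\ge2$, $h\in(0,1]$ and $\alpha<h/(2d)$. There are constants $b$ and $C$, depending only on $d$, $h$ and $\alpha$, with the following property. On every planar torus, some stationary policy uses at most $b$ adversarial nodes and has only stochastically stable states of efficiency at most $\eta_d+C/N$.
\end{theorem}

The next theorem shows that a weak adversary gains nothing more from another graph, from observation or from memory.

\begin{theorem}\label{thm:floor}
For every $d\ge1$ and $\varepsilon>0$ there are $\zeta>0$ and $\beta_1$ with the following property. Suppose that either
\[
\text{(i) } h\le\zeta\text{ and }\alpha\le\zeta,\qquad\text{or}\qquad
\text{(ii) } \gamma\le\zeta\text{ and }\alpha=0 .
\]
Then $\eta_\beta(G,\pi)\ge\eta_d-\varepsilon$ for every $\beta\ge\beta_1$, every $2d$-regular graph $G$ and every policy $\pi$. In case (i), every stochastically stable state of every stationary policy also has efficiency at least $\eta_d-\varepsilon$.
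\end{theorem}

Theorems \ref{thm:attack} and \ref{thm:floor} together give the exact worst case. For $d=1$ only the second is needed, since $\eta_1=1$.

\begin{corollary}
Fix $d\ge1$. Let $\eta^*(h,\alpha,\gamma)=\liminf_{\beta\to\infty}\inf\eta_\beta(G,\pi)$, where the infimum is over all $2d$-regular graphs, policies and initial profiles. Then
\[
\lim_{\substack{h\to0\\ \alpha<h/(2d)}}\eta^*(h,\alpha,\gamma)=\frac{d+1}{2d}\quad\text{for every }\gamma\in(0,1],
\qquad\text{and}\qquad
\lim_{\gamma\to0}\eta^*(1,0,\gamma)=\frac{d+1}{2d}.
\]
\end{corollary}

In \cite{Source}, the ordinary ring is the most susceptible of the $k$-connected rings under uninformed policies. In the limits above, by contrast, the ordinary ring loses nothing, the square torus loses a quarter of its welfare, and a high-dimensional torus loses almost half.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Impact of Sophistication and Noise}\label{sec:compare}

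The two results of this section are proved in the Appendix.

\subsection{Comparison Between Static and Dynamic Policies}

\begin{proposition}\label{prop:static}
Let $G$ be $2d$-regular. Every static policy satisfies
\[
\eta_\beta(G,\pi)\ge1-\frac{\gamma h}{d}-\frac{\log2}{d\beta}.
\]
If $\alpha>h/d$, then every policy satisfies $\eta_\beta(G,\pi)\ge1-\dfrac{2\log 2}{\beta(d\alpha-h)}$.
\end{proposition}

The ratio of dynamic to static damage on tori is therefore unbounded as $\gamma h\to0$. Moreover, the condition on $\alpha$ in case (ii) of Theorem \ref{thm:attack} is sharp. For $\gamma>1/2$, the worst low-noise efficiency of large tori jumps from $1$ to at most $\eta_d$ as $\alpha$ falls below $h/d$.

\subsection{Noise as a Defense}

\begin{theorem}\label{thm:noise}
For every $d\ge2$, $\beta>0$ and $\varepsilon>0$ there are $\zeta>0$ and $N_1$ with the following property. If $\gamma h^2\le\zeta$ and $G$ is a cubic or planar torus with $N\ge N_1$, then for every $\alpha\in[0,1)$ and every policy $\pi$,
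\[
\eta_\beta(G,\pi)\ge1-\frac1{d\beta}-\varepsilon .
\]
\end{theorem}

To compare this with Theorem \ref{thm:attack}, fix $d\ge2$, $\gamma$ and $\alpha=0$, and let $e(\beta,h)=\liminf_{N\to\infty}\inf_\pi\eta_\beta(G,\pi)$ along cubic tori. Our results give
\[
\lim_{\beta\to\infty}\liminf_{h\to0}e(\beta,h)=1,\qquad
\lim_{h\to0}\limsup_{\beta\to\infty}e(\beta,h)=\frac{d+1}{2d}.
\]
Against a weak enough adversary, a suitable finite $\beta$ is nearly efficient, while every very large $\beta$ loses a constant fraction of the welfare.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs: Performance of Periodic and Stationary Policies}\label{sec:attack}

\subsection{Preliminary: Update Probabilities and Optimal Policies}

Write $J=2+\alpha$, $g=d\alpha$ and $\sigma(z)=1/(1+e^{-z})$. For a set $S$ of agents, let $\partial S$ be the number of edges with exactly one end in $S$. A drawn agent with $k$ neighbors playing $c$ chooses $c$ with probability
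\begin{equation}\label{eq:update}
\sigma\big(\beta[J(k-d)+\theta]\big).
\end{equation}
For an uninfluenced agent, $\theta=g$ if $c=x$ and $\theta=-g$ if $c=y$. A $c$-node raises $\theta$ by at least $h$, and no node changes $\theta$ by more than $(1+\alpha)h$.

\begin{lemma}\label{lem:draws}
Fix a nonempty set $F$ of agents and a list of at most $|F|$ of its members. With probability at least $\frac12|F|^{-|F|}$, the sequence of agents drawn from $F$ in a given round begins with this list.
\end{lemma}
\begin{proof}
The number of draws from $F$ is binomial with integer mean $|F|$, so its median is $|F|$ \cite{Kaas}. Given their number, these draws are independent and uniform on $F$.
\end{proof}

\begin{lemma}\label{lem:mdp}
Fix $G$, $\alpha$, $h$ and the number of available adversarial nodes.
\begin{itemize}
\item[(a)] For each $\beta$ and each function $f$ on profiles, some stationary policy minimizes $\liminf_t\frac1t\sum_{s<t}\E f(a(s))$ over all policies and initial profiles.
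\item[(b)] Let $\mathcal T$ be a set of profiles. Suppose that this minimum tends to $0$ as $\beta\to\infty$ when $f$ is the indicator of the complement of $\mathcal T$. Then some stationary policy has all its stochastically stable states in $\mathcal T$.
\end{itemize}
\end{lemma}
\begin{proof}
The adversary faces a Markov decision process with finitely many states and actions, in which every stationary policy gives an irreducible chain. Part (a) is the standard optimality theorem for such processes \cite[Sec.~8.4]{Puterman}. There are finitely many stationary policies, so one of them is optimal along a sequence $\beta\to\infty$. Its limiting stationary distribution is supported on $\mathcal T$, which proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:attack}}

We first choose coordinates that treat both tori together. For the planar torus put $v_i=\bar v_i$. For the cubic torus put
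\[
v_1=(\bar v_1,0),\qquad v_i=(\bar v_i,e_{i-1})\quad(1<i<d),\qquad v_d=(\bar v_d,0),
\]
where $e_1,\dots,e_{d-2}$ is the standard basis of $\Z^{d-2}$. These vectors form a basis of $\Z^d$. After a change of coordinates, the neighbors of $u$ are therefore $u\pm v_1,\dots,u\pm v_d$ in both cases. We say that $u\pm v_i$ are the neighbors \emph{in direction $i$}.

Write $u=(u_1,u_2,u_\perp)$, call $u_1$ the \emph{height}, and let $|u_\perp|$ denote the maximum norm. When there are only two coordinates, every condition on $u_\perp$ is to be ignored. We describe the construction in the infinite lattice and then copy it into a sufficiently large torus.

Every site of the \emph{stripe} $\{u:u_1\in\{2j,2j+1\}\}$ has exactly $d+1$ neighbors in the stripe, namely two in direction $d$ and one in each other direction. Its other $d-1$ neighbors lie in an adjacent stripe.

Put $\delta=h-g>0$. The hypotheses allow us to fix $\tau$ with
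\begin{equation}\label{eq:tau}
J-\delta<\tau<J-g\quad\text{in case (i)},\qquad J-\delta<\tau<J\quad\text{in case (ii)}.
\end{equation}
Let $T=\lceil e^{\beta\tau}\rceil$. Below, $o(1)$ denotes a quantity that tends to $0$ as $\beta\to\infty$, uniformly in $N$, in the past, and in the behavior of all agents and adversarial nodes that are not mentioned. The proof has four steps, which we outline first.

\smallskip
\noindent\textbf{Step 1: Holding and growing cubes.} A large influenced cube keeps its convention, and within $T$ rounds it can be extended by one row.

\noindent\textbf{Step 2: Reduction to deterministic moves.} A piece of stripe survives for $T$ rounds if cubes hold its boundary. This gives deterministic rules for what the adversary can build without observing the agents.

\noindent\textbf{Step 3: Moving a brush.} Under these rules, a large enough bundle of cubes can be moved anywhere in the first two coordinates.

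\noindent\textbf{Step 4: Painting the stripes.} Brushes drawn from two permanent sources fill a box with alternating stripes.

\medskip
\noindent\textbf{\underline{Proof of Step 1}}

Let $m=\lceil Jd/\delta\rceil$ and
\[
Q=\Big\{\sum_{i=1}^d k_iv_i:\ k_i\in\Z,\ 0\le k_i\le2m\text{ for }i<d,\ |k_d|\le m\Big\}.
\]
The \emph{cube of $u$} is $u+Q$. It contains $u$, and none of its sites is lower than $u$. A set is \emph{$c$-guarded} if a $c$-node is attached to each of its agents, and it \emph{plays $c$} if all its agents do.

\begin{lemma}\label{lem:cubes}
Let $c\in\{x,y\}$. Each conclusion below has probability $1-o(1)$.
\begin{itemize}
\item[(a)] If $u+Q$ is always $c$-guarded, then it plays $c$ at any given time after the first $t_0$ rounds. Here $t_0$ depends on $\beta$ but not on $N$.
\item[(b)] If $u+Q$ plays $c$ and is then $c$-guarded for $T$ rounds, then it plays $c$ at the end, and $u$ plays $c$ throughout.
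\item[(c)] Suppose that $d-1$ neighbors of $u$, in distinct directions, have cubes that play $c$. If these cubes and $u+Q$ are then $c$-guarded for $T$ rounds, then $u+Q$ plays $c$ at the end.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A$ be a union of cubes of $u$ or of its neighbors. Define a Markov chain $Z^A$ on the subsets of $A$ as follows. When an agent of $A$ with $k$ neighbors in $Z^A$ is drawn, it is put in $Z^A$ with probability $\sigma(\beta[J(k-d)+\delta])$ and is left out otherwise. This probability increases with $k$, and it is at most \eqref{eq:update} while $A$ is $c$-guarded. Drive all chains by the same draws and the same uniform random variables. If $Z^A$ starts inside the set of agents playing $c$, it then stays inside that set while $A$ is $c$-guarded.

The chain $Z^A$ is reversible with respect to the weights $e^{-\beta\Phi(Z)}$, where
\[
\Phi(Z)=\tfrac J2(\partial Z-\partial A)+\delta|A\setminus Z| .
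\]
Since $\Phi(A)=0$, reversibility gives, at every time $t$,
\begin{equation}\label{eq:rev}
\Pr\big(Z^A(t)=Z\mid Z^A(0)=A\big)\le e^{-\beta\Phi(Z)}.
\end{equation}

A \emph{run} of a set in direction $i$ is a maximal progression $z,z+v_i,\dots,z+kv_i$ inside it. The total number of runs of $Z$, over all directions, is $\partial Z/2$. Every run of $A$ has at least $2m+1$ sites. Hence at most $d|A\setminus Z|/(2m+1)$ runs of $A$ miss $Z$, and each of the others contains a run of $Z$ in the same direction. It follows that
\begin{equation}\label{eq:phi}
\Phi(Z)\ge\Big(\delta-\frac{Jd}{2m+1}\Big)|A\setminus Z|\ge\frac\delta2|A\setminus Z|.
\end{equation}
Combining \eqref{eq:rev} and \eqref{eq:phi}, we get for all $t$
\begin{equation}\label{eq:hold}
\Pr\big(Z^A(t)\ne A\mid Z^A(0)=A\big)\le2^{|A|}e^{-\beta\delta/2}=o(1).
\end{equation}

(a) Take $A=u+Q$ and start $Z^A$ from the empty set. By Lemma \ref{lem:draws}, in each round it visits $A$ with a conditional probability that is bounded below independently of $N$. Choose $t_0$ so that a visit occurs within $t_0$ rounds with probability $1-o(1)$. Then apply \eqref{eq:hold} from the time of the first visit.

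(b) Take $A=u+Q$. The first claim is \eqref{eq:hold}. For the second, we show that $\Phi(Z)\ge J$ whenever $u\notin Z$. The run of $A$ through $u$ in direction $d$ has at least $m$ sites on each side of $u$. If $Z$ misses one side, then $\Phi(Z)\ge\delta m/2\ge J$ by \eqref{eq:phi}. Otherwise this run contains at least two runs of $Z$, which adds $J$ to the bound \eqref{eq:phi}.

By \eqref{eq:rev} and detailed balance, a given step takes the chain from $Z\cup\{u\}$ to such a set $Z$ with probability at most $e^{-\beta\Phi(Z)}/n$. So $u$ is removed during the $nT$ steps with probability at most $2^{|Q|}Te^{-\beta J}=o(1)$.

(c) Let the neighbors be $u+s_iv_i$ for $i\ne j$, where $s_i=\pm1$. Let $A$ be the union of their cubes, and let $F=A\cup(u+Q)$. A site $u+\sum k_iv_i$ of $u+Q$ lies in the cube of $u+s_iv_i$ whenever $k_i-s_i$ is in the range allowed for $k_i$. This fails for only one value of $k_i$. Hence $F\setminus A$ is contained in a single progression $I\subseteq u+Q$ of $2m+1$ sites in direction $j$. Each $z\in I$ has the $d-1$ neighbors $z+s_iv_i$ in $A$.

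Start both $Z^A$ and $Z^F$ from $A$, so that $Z^A\subseteq Z^F$ at all times. Call a round \emph{ready} if $Z^A=A$ at its start. By \eqref{eq:hold} and Markov's inequality, at least $T/2$ rounds are ready with probability $1-o(1)$.

Suppose that in a ready round the first draws from $F$ are the sites of $I$ in order. The first site is put in $Z^F$ with probability at least $\sigma(-\beta(J-\delta))\ge\frac12e^{-\beta(J-\delta)}$. Each later site then has at least $d$ neighbors in $Z^F$, counting its predecessor, and is put in with probability at least $\frac12$. By Lemma \ref{lem:draws}, $Z^F$ therefore visits $F$ during a ready round with conditional probability at least $p=C^{-1}e^{-\beta(J-\delta)}$, where $C$ depends only on $d$ and $m$. The probability of no visit is at most $o(1)+(1-p)^{T/2}$, which is $o(1)$ by \eqref{eq:tau}. From the first visit on, apply \eqref{eq:hold} to $F$.
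\end{proof}

\noindent\textbf{\underline{Proof of Step 2}}

\begin{definition}[Positions and moves]
A \emph{position} specifies, for each $c\in\{x,y\}$, a finite set $X^c$ of \emph{pins} and a finite \emph{painted set} $P^c\supseteq X^c$. Every site of $P^c\setminus X^c$ must have at least $d+1$ neighbors in $P^c$. A profile \emph{realizes} the position if $P^c\cup(X^c+Q)$ plays $c$ for both $c$. A change from a position $(X,P)$ to a position $(\hat X,\hat P)$ is a \emph{move} if
\begin{itemize}
\item[(M1)] each site of $\hat X^c\setminus X^c$ has neighbors in $X^c$ in at least $d-1$ distinct directions;
\item[(M2)] $\hat P^c\subseteq P^c\cup\hat X^c$;
\item[(M3)] the two sets $P^c\cup\big((X^c\cup\hat X^c)+Q\big)$, for $c=x$ and $c=y$, are disjoint.
\end{itemize}
\end{definition}

To \emph{execute} a move, the adversary $c$-guards $(X^c\cup\hat X^c)+Q$ for $T$ rounds, for both $c$. In case (ii) it also $y$-guards $P^y$. These instructions are consistent by (M3), and they do not depend on the profile.

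\begin{lemma}\label{lem:move}
Fix a move. If the profile realizes $(X,P)$ when its execution starts, then with probability $1-o(1)$ the profile realizes $(\hat X,\hat P)$ when its execution ends.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:cubes}(b),(c) and (M1), with probability $1-o(1)$ the set $X^c$ plays $c$ throughout and $\hat X^c+Q$ plays $c$ at the end. By (M2), it remains to show that a given site of $P^c\setminus X^c$ is unlikely to be the first site of $P^c$ to abandon $c$.

As long as $P^c$ plays $c$, this site has at least $d+1$ agreeing neighbors, and by (M3) it has no opposing node. By \eqref{eq:update}, it switches when drawn with probability at most $e^{-\beta(J-g)}$ in case (i). In case (ii) we have $\theta\ge0$, so the probability is at most $e^{-\beta J}$. A union bound over the $nT$ steps gives $Te^{-\beta(J-g)}$ and $Te^{-\beta J}$, respectively. Each is $o(1)$ in its case by \eqref{eq:tau}.
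\end{proof}

\noindent\textbf{\underline{Proof of Step 3}}

The vectors $\bar v_i$ are pairwise non-parallel. Hence the points $z\in\Z^2$ that satisfy
\begin{equation}\label{eq:strip}
2|\langle z,\bar v_i\rangle|\le\|\bar v_i\|^2
\end{equation}
for two different indices $i$ form a bounded set. Fix an integer $R\ge1$ that exceeds the Euclidean norm of each of them, and let $B=\{z\in\Z^2:\|z\|<R+1\}$.

\begin{lemma}\label{lem:disc}
Let $e\in\Z^2$ be a unit vector. The points of $B\setminus(B-e)$ can be listed so that, for each listed $z$ and at least $d-1$ indices $i$, one of $z\pm\bar v_i$ lies in $B-e$ or earlier in the list.
\end{lemma}
\begin{proof}
List the points by increasing norm. Each has $\|z+e\|\ge R+1$, so $\|z\|\ge R$, and \eqref{eq:strip} fails for at least $d-1$ indices. For each such $i$, one of $z\pm\bar v_i$ has smaller norm than $z$. That point lies in $B$, so it is in $B-e$ or was listed earlier.
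\end{proof}

The \emph{brush} with center $z\in\Z^2$ and width $\rho$ is the set of sites with $(u_1,u_2)\in z+B$ and $|u_\perp|\le\rho$. A brush of pins can be shifted from $z$ to $z+e$ without violating (M1), as follows. Take the new points of the disc in the order of Lemma \ref{lem:disc}. For each of them, lower the width by one and add as pins all sites over that point within the new width. The required neighbors are pins before this change, because each $v_i$ alters $|u_\perp|$ by at most one. At the end, drop the pins outside the new disc. One shift lowers the width by at most $|B|$, and it uses only sites over the old and new discs.

\medskip
\noindent\textbf{\underline{Proof of Step 4}}

\emph{Parameters.} Fix an integer $\lambda>R+d+\max_{u\in Q}\|u\|_\infty$. We choose large integers $K$, $\ell$ and $r$, in this order. Let $M=|B|(2K+3\lambda+4\ell)$, and for $1\le j\le K$ put
\[
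\ell_j=\ell-2\lambda j,\qquad r_j=r-(M+2\lambda)j .
\]
We require $\ell_K\ge\lambda$ and $r_K\ge1$. The whole construction takes place in the \emph{tile}
\[
\{u:\ 0\le u_1\le2K+4\lambda,\ |u_2|\le\ell,\ |u_\perp|\le r\}.
\]

\emph{The sequence of positions.} The $y$-\emph{source} and the $x$-\emph{source} are the brushes of width $r_1+M$ with centers $(2K+3\lambda,\lambda)$ and $(2K+3\lambda,-\lambda)$, respectively. In the initial position, $X^c=P^c$ is the $c$-source.

There are $K$ phases. Phase $j$ uses convention $y$ if $j$ is odd and $x$ if $j$ is even. It begins with the brush of width $r_j+M$ inside the source of that convention. The center of this brush is shifted along three straight legs:
\[
(2K+3\lambda,\pm\lambda)\ \to\ (2j+R,\pm\lambda)\ \to\ (2j+R,-\ell_j)\ \to\ (2j+R,\ell_j).
\]
By the choice of $M$, its width stays at least $r_j$. Whenever the center is at a point $(2j+R,z_2)$ of the last leg, we add the sites
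\[
\{u:\ u_1\in\{2j,2j+1\},\ u_2=z_2,\ |u_\perp|\le r_j\}
\]
to a set called \emph{patch $j$}. These sites belong to the brush at that moment. The brush is dropped at the end of the phase.

The \emph{rim} of a patch, finished or not, is the set of its sites that have fewer than $d+1$ neighbors in the patch. At every stage, $X^c$ is the union of the source, the current brush and the current rims that have convention $c$. The set $P^c$ is the union of $X^c$ and the patches of convention $c$. This is a position by the definition of the rim.

\emph{Every change is a move.} When a patch grows, the added sites are already pins, and none of its old sites newly enters the rim. So new pins and new painted sites arise only from shifts of the brush, and Step 3 gives (M1) and (M2).

For (M3), first compare different phases. Patch $j$, and the cubes of all brush and rim pins of phase $j$, lie in
\[
\Omega_j=\{u:\ u_1\ge2j,\ |u_2|<\ell_j+\lambda,\ |u_\perp|<r_j+M+\lambda\}.
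\]
Let $i<j$. Patch $i$ has heights below $2j$, so it misses $\Omega_j$. Each site of its final rim has $|u_2|>\ell_i-d$ or $|u_\perp|=r_i$. The cube of such a site lies in $\{|u_2|>\ell_i-\lambda\}$ or in $\{|u_\perp|>r_i-\lambda\}$. Both sets miss $\Omega_j$, since $\ell_i-\lambda\ge\ell_j+\lambda$ and $r_i-\lambda\ge r_j+M+\lambda$.

Next consider the sources. Their cubes have heights above $2K+2\lambda$, with $u_2>0$ for $y$ and $u_2<0$ for $x$. On the first leg, the cubes of the brush keep the sign of $u_2$ of their own source. On the other legs they have heights below $2K+2\lambda$, and so do all patches and all cubes of rim pins. Thus nothing meets the cubes of the opposite source, and (M3) holds.

\emph{Budget and efficiency.} In any move, the sources and the brush lie over at most $4|B|$ points $(u_1,u_2)$. The rim of a patch lies in at most $2d$ of its slices $\{u_2=\text{const}\}$ together with its face $\{|u_\perp|=r_j\}$. So the guarded cubes fill a fraction $O(1/\ell+1/r)$ of the tile, with a constant that depends only on $d$ and $m$. In case (ii), the $y$-patches add less than half of the tile. In both cases the budget $\gamma$ is respected once $\ell$ and $r$ are large.

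When the final position is realized, each agent with
\[
4\le u_1\le2K-1,\qquad |u_2|\le\ell_K-d,\qquad |u_\perp|<r_K
\]
agrees with exactly $d+1$ neighbors. It therefore earns at most a fraction $\eta_d$ of its optimal utility. Choose $K$, then $\ell$, then $r$ so large that these agents form at least a fraction $1-\varepsilon/4$ of the tile. Choose $N_0$ so that, for $N\ge N_0$, disjoint translates of the tile cover at least a fraction $1-\varepsilon/4$ of the torus.

\emph{The policy.} In all tiles at once, the adversary executes the moves above. It then executes the trivial move from the final position to itself, often enough that the trivial moves take at least a fraction $1-\xi$ of the period. After that it starts again from the initial position. The number of moves per period depends on neither $\beta$ nor $N$.

The cubes of the sources are always guarded. By Lemma \ref{lem:cubes}(a), at the start of any period after round $t_0$, a given tile realizes the initial position with probability $1-o(1)$. By Lemma \ref{lem:move} and its proof, all its patches then play their conventions throughout the trivial moves, with probability $1-o(1)$. With $\xi=\varepsilon/4$ we obtain
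\[
\eta_\beta(G,\pi)\le\eta_d+\tfrac34\varepsilon+o(1),
\]
uniformly in $N\ge N_0$. This proves part (a).

For part (b), fix $N\ge N_0$ and let $\mathcal T=\{a:\eta(a)\le\eta_d+\varepsilon\}$. By a union bound over the finitely many tiles, the policy spends a long-run fraction at most $2\xi$ of the time outside $\mathcal T$ once $\beta$ is large. Since $\xi>0$ is arbitrary, Lemma \ref{lem:mdp}(b) applies. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:bounded}}

By enlarging $C$, we may assume that $N$ is large. Use the construction of case (i) on the whole planar torus, with $K=\lfloor(N-1)/2\rfloor-2\lambda$ and one change. After the first leg of phase $j$, the brush travels once around the torus in the second coordinate, extending patch $j$ as it goes. The finished patch is a complete stripe, so its rim is empty.

Conditions (M1) and (M2) hold as before, and so does the separation from the opposite source. All cubes of phase $j$ have heights between $2j$ and $2K+4\lambda\le N-1$, so they miss the earlier stripes. This gives (M3).

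The rim of an unfinished patch has at most $4d$ sites. Each move therefore uses at most $b=(4|B|+4d)|Q|$ adversarial nodes. When the final position is realized, every agent with $4\le u_1\le2K-1$ agrees with exactly $d+1$ neighbors, and so $\eta(a)\le\eta_d+(4\lambda+6)/N$. We conclude by Lemma \ref{lem:mdp}(b), as in the proof of Theorem \ref{thm:attack}(b). \hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs: Performance of Arbitrary Policies}

This section proves Theorem \ref{thm:floor}. The difficulty comes from ties. If each agent is only known to agree with $d$ neighbors, the resulting bound is $1/2$ and not $\eta_d$.

Call a switch of action \emph{improving}, \emph{neutral} or \emph{worsening} if the switching agent previously agreed with fewer than $d$, exactly $d$, or more than $d$ neighbors. Fix an integer $q\ge3/\varepsilon$ and let $D=(2d)^{q+2}$. Every ball of radius $q+1$ contains at most $D$ agents.

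\begin{definition}
Agent $i$ is \emph{loose} in a profile if there is a list of distinct agents within distance $q$ of $i$, ending with $i$, that has the following property. When these agents switch in order, no switch is worsening and the last one is improving. Let $L(a)$ be the number of loose agents in $a$.
\end{definition}

The proof has two steps.

\smallskip
\noindent\textbf{Step 1: Profiles with few loose agents.} Every profile satisfies
\begin{equation}\label{eq:comb}
\eta(a)\ge\eta_d-\frac1q-\alpha-\frac{L(a)}n .
\end{equation}

\noindent\textbf{Step 2: Loose agents are rare.} Under every policy, the time average of $\E L(a(t))/n$ is small.

\medskip
\noindent\textbf{\underline{Proof of Step 1}}

Let $S_0$ be the set of agents that play one of the two conventions. For $k=1,\dots,q$, let $Y_k$ be the set of agents of $S_{k-1}$ with at most $d$ neighbors in $S_{k-1}$, and let $S_k=S_{k-1}\setminus Y_k$. Switch the agents of $Y_1$ one at a time, then those of $Y_2$, and so on. None of these switches is worsening.

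We claim that an agent $i\in Y_k$ whose switch is improving is loose in $a$. Among the agents that switched before $i$, keep $j\in Y_l$ exactly when its distance from $i$ is at most $k-l+1$. If $j\in Y_l$ is kept, then so are all its neighbors in $Y_1\cup\dots\cup Y_{l-1}$. Its switch is therefore not worsening in the shortened sequence. All neighbors of $i$ that switched before $i$ are kept, so the switch of $i$ is still improving. This proves the claim.

Let $L_0$ be the number of loose agents in $S_0$. A neutral switch leaves the number of miscoordinated edges unchanged, and an improving switch lowers it by at most $2d$. Hence $\partial S_0\le\partial S_k+2dL_0$ for every $k\le q$. Choose $k<q$ with $|Y_{k+1}|\le|S_0|/q$. Each agent of $S_k\setminus Y_{k+1}$ has at most $d-1$ neighbors outside $S_k$, so
\[
\partial S_0\le(d-1)|S_0|+\frac{2d|S_0|}q+2dL_0 .
\]
Add this inequality to the one for the other convention, and divide by $2dn$. The fraction of miscoordinated edges is then at most $\frac{d-1}{2d}+\frac1q+\frac{L(a)}n$. A coordinated edge earns at least a fraction $1/(1+\alpha)\ge1-\alpha$ of its optimal payoff, and \eqref{eq:comb} follows.

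\medskip
\noindent\textbf{\underline{Proof of Step 2}}

Put $\kappa=g+2h$ in case (i) and $\kappa=0$ in case (ii). Take $\zeta$ small enough that $\kappa D\le\frac12$. In both cases $|\theta|\le1$ in \eqref{eq:update}, so a step produces a worsening switch with probability at most $e^{-\beta}$. Such a switch adds at most $2d$ miscoordinated edges, while an improving switch removes at least $2$. The long-run expected number of improving switches per round is therefore at most $dne^{-\beta}$.

Implement the dynamics by letting the drawn agent switch when an independent uniform variable falls below its switching probability. Consider a round that starts at an arbitrary time $t$, and condition on the past. For each agent $i$ that is loose in $a(t)$, fix a list that shows this. Let $E_i$ be the event that the draws from the ball of radius $q+1$ around $i$ in this round begin with that list, and that the uniform variables of these draws are all below $\frac12e^{-\beta\kappa}$. By Lemma \ref{lem:draws},
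\[
\Pr(E_i)\ge p\,e^{-\beta\kappa D},\qquad\text{where }p=\tfrac12(2D)^{-D}.
\]

In case (i), a switch that is not worsening has probability at least $\frac12e^{-\beta\kappa}$, whatever the adversary does. On $E_i$, agent $i$ therefore makes an improving switch during the round. Averaging over $t$ gives
\begin{equation}\label{eq:loose1}
\limsup_{t\to\infty}\frac1t\sum_{s<t}\frac{\E L(a(s))}n\le\frac{d\,e^{-\beta/2}}p .
\end{equation}

In case (ii), such a switch has probability at least $\frac12$ for an uninfluenced agent. On $E_i$, agent $i$ therefore makes an improving switch unless an influenced agent of its ball is drawn during the round. The adversary acts before each draw, so a round contains at most $\gamma n$ draws of influenced agents in expectation. Each of them lies in at most $D$ balls. The left side of \eqref{eq:loose1} is thus at most $(de^{-\beta}+D\gamma)/p$.

In both cases the bound is below $\varepsilon/3$ for small $\zeta$ and large $\beta$, independently of $G$ and $\pi$. Taking also $\zeta\le\varepsilon/3$, we get $\eta_\beta(G,\pi)\ge\eta_d-\varepsilon$ from \eqref{eq:comb}. For a stationary policy in case (i), \eqref{eq:loose1} shows that the stationary mean of $L$ tends to $0$ as $\beta\to\infty$. Every stochastically stable state then has $L(a)=0$, and \eqref{eq:comb} gives the last claim. \hfill$\blacksquare$

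%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We determined how much welfare low-noise log-linear learning can guarantee on $2d$-regular graphs as the adversary's weight $h$ tends to zero with $\alpha<h/(2d)$. The answer is the fraction $(d+1)/(2d)$, which strict equilibrium alone already guarantees. For $d\ge2$, the worst case occurs on ordinary lattices, under a policy that needs the network structure, the parameters and a clock, but no observations. On these lattices an operator can defeat a sufficiently weak adversary by keeping $\beta$ finite.

Several questions remain open. We have not treated odd degrees or irregular graphs, and we have not found the exact worst case for fixed positive $h$, $\gamma$ and $\alpha<h/d$. The period of the attack is exponential in $\beta$, and we made no attempt to optimize $\beta_0$. It would be useful to know the best value of $\beta$ for a given $h$, and whether expander graphs resist weak dynamic adversaries.

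%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

Assign to each edge $\{i,j\}$ the \emph{loss} $1+\alpha-V(a_i,a_j)\in[0,2]$, and let $H(a)$ be the total loss. If $S$ is the set of agents playing $y$, then
\[
H(a)=\tfrac J2\,\partial S+g|S|,\qquad \eta(a)=1-\frac{H(a)}{(1+\alpha)dn}\ge1-\frac{H(a)}{dn}.
\]
Without an adversary, log-linear learning is reversible with respect to the distribution $\mu\propto e^{-\beta H}$.

\subsection{Proof of Proposition \ref{prop:static}}

A distribution on profiles has entropy at most $n\log2$. If it is proportional to $e^{-\beta\Psi}$ and $\Psi(\vec x)=0$, it follows that $\E\Psi\le n\log2/\beta$.

Under a static policy, the stationary distribution has this form with
\[
\Psi=H+(1+\alpha)h|S\cap S_x|-h|S\cap S_y|\ge H-\gamma hn .
\]
Thus $\E H\le\gamma hn+n\log2/\beta$, which is the first claim.

For the second claim, couple an arbitrary policy with the static policy that attaches a $y$-node to every agent. Use the same initial profile, draws and uniform variables. By \eqref{eq:update}, the set of agents playing $y$ in the first process stays inside that of the second. The second process has $\Psi=H-h|S|\ge(g-h)|S|$, so its stationary distribution satisfies $\E|S|\le n\log2/(\beta(g-h))$. Finally, $\eta(a)\ge1-2|S|/n$, because at most $2d|S|$ of the $dn$ edges meet $S$. \hfill$\blacksquare$

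\subsection{Proof of Theorem \ref{thm:noise}}

By Lemma \ref{lem:mdp}(a), we may assume that $\pi$ is stationary. Let $\nu$ be its stationary distribution, and put $f=\sqrt{\nu/\mu}>0$. Let $a^i$ be the profile $a$ with agent $i$ switched. Let $\tilde p_i(a)$ and $p_i(a)$ be the probabilities that $i$ switches when drawn, with and without the adversary.

The relative entropy between Bernoulli laws satisfies, for all real $z$,
\[
\tilde pz-\mathrm{KL}(\tilde p\,\|\,p)\le\log(1-p+pe^z)\le p(e^z-1).
\]
Apply this with $z=\log f(a^i)-\log f(a)$, multiply by $\nu(a)$, and sum over $a$ and $i$. The terms $\tilde pz$ sum to zero because $\nu$ is stationary. Using the reversibility of $\mu$, we obtain
\[
\frac12\sum_{a,i}\mu(a)p_i(a)\big(f(a)-f(a^i)\big)^2\le\sum_{a,i}\nu(a)\,\mathrm{KL}\big(\tilde p_i(a)\,\|\,p_i(a)\big).
\]
A shift of the log-odds by $w$ has relative entropy at most $w^2/8$. Here $|w|\le2\beta h$ for at most $\gamma n$ agents, and $w=0$ for the rest. Also $p_i(a)\ge\sigma(-4d\beta)$. Hence, for a constant $C_1=C_1(d,\beta)$,
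\begin{equation}\label{eq:dirichlet}
\sum_i\mathcal D_i\le C_1\gamma h^2n,\qquad\text{where }\mathcal D_i=\sum_a\mu(a)\big(f(a)-f(a^i)\big)^2 .
\end{equation}

Let $\Lambda$ be a box of side $s$ in the torus, and let $a^\Lambda$ be the profile $a$ with all of $\Lambda$ reset to $x$. Call $a$ \emph{bad} if $H(a)-H(a^\Lambda)\ge|\Lambda|/\beta$. A bad profile has $\mu(a)\le e^{-|\Lambda|}\mu(a^\Lambda)$, and so
\[
\nu(a)=\mu(a)f(a)^2\le2e^{-|\Lambda|}\nu(a^\Lambda)+2\mu(a)\big(f(a)-f(a^\Lambda)\big)^2 .
\]
Join $a$ to $a^\Lambda$ by at most $|\Lambda|$ switches inside $\Lambda$. Along this path, $\mu$ changes by a factor of at most $e^{4d\beta|\Lambda|}$. Each profile lies on the paths of at most $2^{|\Lambda|}$ profiles $a$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:bad}
\nu(\text{bad})\le2(2/e)^{|\Lambda|}+C_2\sum_{i\in\Lambda}\mathcal D_i,\qquad C_2=C_2(d,\beta,s).
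\end{equation}

The loss on the edges inside $\Lambda$ is at most $|\Lambda|/\beta+2\,\partial\Lambda$ if $a$ is not bad, and it is always at most $2d|\Lambda|$. Here $\partial\Lambda=O(|\Lambda|/s)$. Pack the torus with disjoint boxes of side $s$, so that only $O(n/s+ns/N)$ edges lie inside no box. Summing over the boxes and using \eqref{eq:dirichlet} and \eqref{eq:bad}, we get
\[
\frac{\E_\nu H}{dn}\le\frac1{d\beta}+O\Big(\frac1s+\frac sN\Big)+C_3\gamma h^2 ,
\]
where $C_3=C_3(d,\beta,s)$ and the implied constant depends only on $d$. Choose $s$ large, then $N_1$ large and $\zeta$ small. \hfill$\blacksquare$

\end{document}
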